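\documentclass[12pt,a4paper]{article}
\usepackage{microtype}
\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\N}{\ensuremath{{\mathbb N}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Classification error from Markov data:\\ exponential convergence by concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R_l$ be the smallest probability of error with which the present state of
a hidden Markov model can be inferred from the present observation and the $l$
observations before it. Christensen, Irle and Willert proved that, for positive
transition probabilities and positive densities, $R_l$ approaches the risk $R^*$
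of the stationary model with full past at an exponential rate, whatever the
initial distributions. Their proof, like the standard alternatives, first shows
that the a posteriori probabilities forget the remote past.

We give a proof without this step. It uses only that the Bayes risk is concave
in the initial distribution and that more information cannot increase it. One
linear recursion then yields $|R^*-R_l|\le\gamma^l$ in place of the original
bound $2(\gamma^{l/2}+ab^{l/2})$, with the same $\gamma$. Exponential
convergence needs no assumption on the distribution of the observations.
\end{abstract}

\section{Introduction}

A classification rule guesses a class $Y$, taken from a finite set $M$ with
$|M|\ge2$, from an observation $X$ with values in a measurable space
$\mathcal X$. The best achievable probability of error is the Bayes risk
\[
\inf_\delta P(\delta(X)\ne Y)=\int\min_y P(Y\ne y\mid X)\,dP,
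\]
where $\delta$ runs through the measurable maps $\mathcal X\to M$. When
successive classes are dependent, as the letters of a text are, earlier
observations can lower this risk. One would like to know how much is lost by
keeping only the last few of them.

Christensen, Irle and Willert \cite{CIW} answered this question in the following
setting. Fix a transition matrix $T=(p_{ij})_{i,j\in M}$, with rows $p_i$, and
probability measures $Q(\cdot,y)$, $y\in M$, on $\mathcal X$. In a \emph{model
started at $-m$}, the classes $Y_{-m},\ldots,Y_0$ are a Markov chain with
transition matrix $T$ and an arbitrary initial distribution. Given the classes,
the observations $X_{-m},\ldots,X_0$ are independent, and $X_t$ has distribution
$Q(\cdot,Y_t)$. We let $m=\infty$ stand for the stationary model with full past.
Writing $X_{-l}^0=(X_{-l},\ldots,X_0)$, the Bayes risk with memory $l\le m$ is
\[
R_l=\inf_\delta P\big(\delta(X_{-l}^0)\ne Y_0\big),
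\]
and $R^*$ denotes $R_\infty$ in the stationary model. The main result of
\cite{CIW}, Theorem 2.6 there, assumes that all $p_{ij}$ are positive and that
the $Q(\cdot,y)$ have positive densities. It states that there are constants
$a>0$ and $0<b,\gamma<1$ with
\begin{equation}\label{eq:CIW}
|R^*-R_l|\le 2(\gamma^{l/2}+ab^{l/2}),\qquad l\in\N=\{1,2,\ldots\}.
\end{equation}
Here $R_l$ may be computed in any model started before time $-l$, and this model
may change with $l$.

The proofs of such bounds that we know of go through the forgetting property of
the filter, that is, of the conditional distribution of $Y_0$ given the
observations. In \cite{CIW} the transition probabilities of the chain conditioned
on the observations are bounded from below. This gives a contraction for each
observed sequence, which is then integrated. Different initial distributions are
handled by halving the memory and using uniform ergodicity, and $R^*$ is reached
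by martingale convergence. The forgetting step has a shorter textbook form, a
Doeblin condition for the conditioned chain, see \cite[Section 4.3]{CMR}, and it
can also be derived from Birkhoff's contraction theorem, see \cite{AZ}. Lember
\cite{Lember} uses the former method, under weaker assumptions, to obtain
convergence of segmentation risks. McDonald and Y\"uksel \cite{MY} give a direct
contraction of the filter in expectation, but their condition does not cover all
positive transition matrices. On each of these routes one must still pass from
filters to risks, and account for the fact that the law of the observations
depends on the initial distribution.

Here we work with the risks alone, and the filter never appears. The ingredients
are classical. Bounding a quantity from one side by discarding old observations,
and from the other by revealing a hidden state, goes back to Birch \cite{Birch},
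who did so for the entropy of a function of a Markov chain. He closed the gap
between the two bounds by a coupling argument; see also Travers \cite{Travers}.
Concavity of the Bayes risk is a basic fact of decision theory, see
\cite[Chapter 8]{DeGroot}. In partially observed control, concavity has been
combined with minorization conditions to keep relative value functions bounded,
see Platzman \cite{Platzman} and Stettner \cite{Stettner}; this is the closest
relative of our key step. Letting a maximum and a minimum approach each other is
Markov's proof of the ergodic theorem for finite chains, see
\cite[Chapter V]{Doob}, and is applied to a posteriori probabilities in
\cite{CIW}. What we add is the observation that one half of Markov's argument,
the increase of the minimum, requires only concavity instead of linearity. It
therefore applies directly to the Bayes risk, and this half is enough.

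Section \ref{sec:exp} states an enclosure for the risks and reads off from it
both \eqref{eq:CIW} and the bounds on $|R_l-R_{l+k}|$ in
\cite[Theorem 2.5]{CIW}. The enclosure is proved in Section \ref{sec:proof},
where we also check that our rate is at least as good as the explicit one in
\cite{CIW}. No result from the works cited above is used. The pathwise estimates
for the filter in \cite{CIW} are bypassed, not reproved, and the kernel rules
studied there are not treated.

\section{Exponential Convergence}\label{sec:exp}

From now on we work under a single hypothesis:

\medskip
$(A)$\quad $p_{ij}>0$ for all $i,j\in M$.
\medskip

\noindent The letters $\nu,\rho$ denote probability distributions on $M$,
written as row vectors.

\begin{remark}\label{rem:eps}
Let $p^{(2)}_{kj}$ be the entries of $T^2$ and put
\[
\eps=\min_{i,j,k\in M}\frac{p_{ij}}{p^{(2)}_{kj}}>0 .
\]
For any $i$ and $\nu$, the vector $p_i-\eps\,\nu T^2$ is nonnegative with total
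mass $1-\eps$. Hence $\eps\le1$, and there is a distribution $\rho$ with
\begin{equation}\label{eq:split}
p_i=\eps\,\nu T^2+(1-\eps)\rho .
\end{equation}
\end{remark}

For $l\in\N_0$ the law of $(X_{-l}^0,Y_0)$, and with it $R_l$, depends on the
model only through the distribution $\nu$ of $Y_{-l}$. We write $R_l=r_l(\nu)$.
All our bounds come from the next theorem, which is proved in
Section \ref{sec:proof}.

\begin{theorem}\label{thm:enclosure}
For $l\in\N_0$ put
\[
r_l^-=\min_{i\in M}r_l(p_i),\qquad r_l^+=\sup_\nu r_l(\nu T^2).
\]
\begin{enumerate}[(i)]
\item In every model with $l+2\le m\le\infty$,
\[
r_l^-\le R_n\le R_l\le r_l^+\qquad\text{for } l<n\le m .
\]
\item $r_l^+-r_l^-\le(1-\eps)^{l+1}$.
\end{enumerate}
\end{theorem}

The following constants serve only for the comparison with \cite{CIW}.

\begin{remark}\label{rem:const}
Suppose, as in \cite{CIW}, that each $Q(\cdot,y)$ has a density $f_y>0$ with
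respect to a $\sigma$-finite measure $\mu$. The rate used there is
$\gamma=1-2\beta$, where
\[
\alpha(x)=\max_{\iota,\kappa,i,j\in M}
\frac{p_{i\iota}p_{\iota j}f_\iota(x)}{p_{i\kappa}p_{\kappa j}f_\kappa(x)},
\qquad
\beta=\min_{k\in M}\int\frac{f_k(x)}{1+(|M|-1)\alpha(x)}\,\mu(dx).
\]
We verify at the end of Section \ref{sec:proof} that
\[
1-\eps\le\gamma .
\]
So the two theorems below also hold with this $\gamma$ in place of $1-\eps$.
\end{remark}

\begin{theorem}\label{thm:diff}
Let $l,k\in\N$. In a single model started before time $-l-k$,
\[
0\le R_l-R_{l+k}\le(1-\eps)^{l+1}.
\]
If $R_l$ is computed in any model started before $-l$, and $R_{l+k}$ in any
model started before $-l-k$, then
\[
|R_l-R_{l+k}|\le(1-\eps)^{l}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:enclosure}(i), both risks lie in $[r_l^-,r_l^+]$ in the
first case, and in $[r_{l-1}^-,r_{l-1}^+]$ in the second. Part (ii) bounds the
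lengths of these intervals.
\end{proof}

Since the enclosure allows $n=\infty$, the main result needs no passage to the
limit.

\begin{theorem}\label{thm:main}
For every $l\in\N$ and every model started before time $-l$,
\[
|R^*-R_l|\le(1-\eps)^l .
\]
In particular $R_l\to R^*$, and \eqref{eq:CIW} holds for every
$\gamma\ge1-\eps$ and all $a,b>0$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:enclosure}, both $R_l$ and $R^*$ lie in
$[r_{l-1}^-,r_{l-1}^+]$, an interval of length at most $(1-\eps)^l$.
\end{proof}

A model started exactly at time $-l$ costs one factor: the bound is then
$(1-\eps)^{l-1}$. This is trivial for $l=1$, and for $l\ge2$ both risks lie in
$[r_{l-2}^-,r_{l-2}^+]$.

\section{Proofs for Section \ref{sec:exp}}\label{sec:proof}

\begin{lemma}\label{lem}
Let $l\in\N_0$.
\begin{enumerate}[(i)]
\item The function $r_l$ is concave.
\item In every model, $r_l^-\le R_n\le R_l$ whenever $l<n\le m\le\infty$.
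\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
\[
r_l(\nu)=\inf_\delta\sum_{i\in M}\nu_i\,
P\big(\delta(X_{-l}^0)\ne Y_0\mid Y_{-l}=i\big).
\]
The conditional probabilities do not depend on $\nu$, so $r_l$ is an infimum of
linear functions.

(ii) A rule may ignore observations, hence $R_n\le R_l$. For the lower bound,
write a rule with memory $n$ as $\delta(W,X_{-l}^0)$, where $W$ collects its
arguments from before time $-l$. Condition on $W=w$ and $Y_{-l-1}=i$. By the
Markov property, the process from time $-l$ on is then the model started at $-l$
with initial distribution $p_i$, and $\delta(w,\cdot)$ is a rule with memory $l$
in that model. The conditional probability of error is therefore at least
$r_l(p_i)\ge r_l^-$. Averaging over $(w,i)$ gives $R_n\ge r_l^-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:enclosure}]
(i) If $m\ge l+2$, then $Y_{-l}$ has distribution $\nu T^2$, where $\nu$ is the
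distribution of $Y_{-l-2}$. So $R_l\le r_l^+$, and the rest is
Lemma \ref{lem}(ii).

(ii) Put $r_{-1}^-=0$ and $r_{-1}^+=1$. Then for all $l\in\N_0$ and all $\rho$
\begin{equation}\label{eq:mono}
r_l(\rho)\ge r_{l-1}^-\qquad\text{and}\qquad r_l^+\le r_{l-1}^+ .
\end{equation}
This is clear for $l=0$. For $l\ge1$, apply Lemma \ref{lem}(ii) with memories
$l-1$ and $l$ to the model started at $-l$ with distribution $\rho$. It gives
$r_{l-1}^-\le r_l(\rho)\le r_{l-1}(\rho T)$, and for $\rho=\nu T^2$ the last
term is at most $r_{l-1}^+$.

Now take any $i$ and $\nu$. By \eqref{eq:split}, concavity and \eqref{eq:mono},
\[
r_l(p_i)\ \ge\ \eps\,r_l(\nu T^2)+(1-\eps)\,r_l(\rho)
\ \ge\ \eps\,r_l(\nu T^2)+(1-\eps)\,r_{l-1}^- .
\]
Taking the minimum over $i$ and the supremum over $\nu$, we get
$r_l^-\ge\eps\,r_l^++(1-\eps)\,r_{l-1}^-$. Hence
\[
r_l^+-r_l^-\ \le\ (1-\eps)(r_l^+-r_{l-1}^-)
\ \le\ (1-\eps)(r_{l-1}^+-r_{l-1}^-),
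\]
and (ii) follows by induction from $r_{-1}^+-r_{-1}^-=1$.
\end{proof}

With this, Theorems \ref{thm:diff} and \ref{thm:main} are completely proved. The
same argument works with the identity matrix in place of $T^2$ and
$\min_{i,j}p_{ij}$ in place of $\eps$. We chose $T^2$ only in order to match the
particular constant of \cite{CIW}, which we now do.

\begin{proof}[Proof of the inequality in Remark \ref{rem:const}]
Following \cite{CIW}, put
\[
\alpha=\max_{\iota,\kappa,i,j\in M}
\frac{p_{i\iota}p_{\iota j}}{p_{i\kappa}p_{\kappa j}},
\qquad \eta=\frac1{1+(|M|-1)\alpha}.
\]
It suffices to show $\beta\le\eta$ and $2\eta\le\eps$.

Take $\iota,\kappa$ at which the maximum defining $\alpha$ is attained, so that
$\alpha(x)\ge\alpha f_\iota(x)/f_\kappa(x)$. The function
$g(t)=t/(t+(|M|-1)\alpha)$ is concave on $[0,\infty)$, and Jensen's inequality
gives
\[
\beta\le\int g(f_\kappa/f_\iota)\,f_\iota\,d\mu\le g(1)=\eta .
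\]

Next, each term of $p^{(2)}_{kj}=\sum_h p_{kh}p_{hj}$ with $h\ne i$ is at most
$\alpha\,p_{ki}p_{ij}$. Thus for all $i,j,k$
\begin{equation}\label{eq:eta}
\eta\,p^{(2)}_{kj}\le p_{ki}\,p_{ij}.
\end{equation}
Summing over $j$ gives $p_{ki}\ge\eta$, so all entries of $T$ lie in
$[\eta,1-\eta]$. If $p_{ki}\le\frac12$, then \eqref{eq:eta} yields
$2\eta\,p^{(2)}_{kj}\le p_{ij}$. If $p_{ki}>\frac12$, then
\[
p^{(2)}_{kj}\le p_{ki}\,p_{ij}+(1-p_{ki})(1-\eta)\le\tfrac12(p_{ij}+1-\eta),
\]
and again $2\eta\,p^{(2)}_{kj}\le\eta\,p_{ij}+(1-\eta)\eta\le p_{ij}$. Hence
$2\eta\le\eps$.
\end{proof}

\end{document}
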